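# Simple Cycles and Free Cumulants: Fluctuations and Resummation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The high-temperature expansion of a model with rotationally invariant couplings is built from sums over the simple cycles of the coupling matrix. Maillard, Foini, Lage Castellanos, Krzakala, Mézard and Zdeborová showed that a cycle of fixed length converges in $L^2$ to a free cumulant of the limiting spectrum. We determine the error in this theorem. A cycle equals the free cumulant of the empirical spectral law, plus an explicit shift of order $1/N$, plus an asymptotically Gaussian term of order $N^{-3/2}$. The eigenvectors therefore produce no fluctuation at the usual scale $1/N$. The expansion holds in every $L^q$, with a remainder bound valid for all lengths. We deduce the resummation of the whole series of cycles under a spectral condition, uniformly over inhomogeneous variances that may depend on the couplings.

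## 1 Introduction

### 1.1 Background and related works

For a real symmetric $N\times N$ matrix $J$ and $v\in[0,1]^N$, the *simple cycle* of length $p$ is
$$
\mathcal C_p(J;v)=\frac1N\sum_{\substack{i_1,\dots,i_p\\ \text{distinct}}}J_{i_1i_2}J_{i_2i_3}\cdots J_{i_pi_1}\,v_{i_1}\cdots v_{i_p}.
$$
We write $\mathcal C_p$ when all the $v_i$ equal $1$. The series $\sum_p\beta^p\mathcal C_p(J;v)/(2p)$ is the reaction term of the Plefka expansion, in which $v_i$ is the variance of the $i$-th spin.

Parisi and Potters [PP95] resummed this series for orthogonal couplings. Maillard et al. [MFC+19] extended the calculation to all rotationally invariant matrices. It rests on their Theorem 1: for fixed $p$, $\mathcal C_p$ converges in $L^2$ to the $p$-th free cumulant of the limiting spectrum. That theorem gives no rate. To pass from it to the series, they assume that the limit $N\to\infty$ commutes with the sum over $p$, and that the $v_i$ are all equal.

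For fixed lengths the leading order is well understood. In the unitary case, the link between cyclic products of entries and free cumulants goes back to [CMŚS07], and general diagrams are treated in [CDM24]. Gorini, Jones, Kunisky and Pesenti [GJKP26] prove convergence and concentration of fixed diagrams in the orthogonal case, and extend the limits to delocalized deterministic matrices.

The *mean* of a fixed cycle has an expansion in $1/N$ by Weingarten calculus [CŚ06]. Lacroix and Zuber [LZ25] describe it in the unitary case, and Cébron and Mingo [CM25] study the $1/N$ corrections of orthogonally invariant ensembles.

Normalized traces of words in Haar-rotated and deterministic matrices generally fluctuate at scale $1/N$ [MP13]. So do the simple cycles of matrices with independent entries [ALR87], where they are close to linear eigenvalue statistics [BM17]. To our knowledge, neither the order nor the law of the fluctuations of $\mathcal C_p$ at a given spectrum was known.

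### 1.2 Plan of the paper and summary of the results

We use the ensemble of [MFC+19].

**Model S.** Let $J=ODO^\intercal$, where $D$ is real diagonal and $O$ is Haar distributed on $\mathcal O(N)$, independently of $D$. Almost surely, the empirical spectral law $\mu$ of $D$ converges to a compactly supported law $\rho$, and the extreme eigenvalues converge to the extreme points of its support.

Let $L=\lambda_{\max}(D)-\lambda_{\min}(D)$, and let $L_\rho$ be its limit. The expectation $\mathbb E$ and the norms $\|\cdot\|_q$ refer to $O$ alone. Our finite-$N$ bounds hold for every $D$ and every $N\ge3$. We write $\operatorname{tr}=N^{-1}\operatorname{Tr}$. The letter $K$ denotes absolute constants, and $K_q$ denotes constants depending only on $q$.

- **Expansion at all lengths.** Theorem 1 gives $\mathcal C_p$ up to an error $K_qp^KL^pN^{-2}$, for every $p$.
- **Gaussian fluctuations.** Theorem 2 is a central limit theorem at scale $N^{-3/2}$, with a covariance expressed through the $\mathcal R$-transform.
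- **Resummation.** Theorem 3 removes both assumptions recalled above when $|\beta|L_\rho<1$.

The results are stated in Sec. 2 and proved in Sec. 3. Appendix A contains the facts we need on the $\mathcal R$-transform.

## 2 Simple cycles of rotationally invariant matrices

### 2.1 An expansion valid at all lengths

Let $c_p=c_p(\mu)$ be the free cumulants of $\mu$, and let $\mathcal R_\mu(z)=\sum_{p\ge1}c_pz^{p-1}$. Set
$$
H_\mu(z,z')=zz'\,\frac{\mathcal R_\mu(z)-\mathcal R_\mu(z')}{z-z'}=\sum_{k,l\ge1}c_{k+l}\,z^kz'^{\,l}.
$$
Define numbers $b_p(\mu)$ and polynomials $P_k$ by
$$
\sum_{p\ge1}b_p(\mu)\frac{z^p}{p}=\frac{\log(1-H_\mu(z,z))-H_\mu(z,z)}2,
\qquad
\frac1{1+z\mathcal R_\mu(z)-zx}=1+\sum_{k\ge1}P_k(x)z^k .
$$
For example, $b_1=0$, $b_2=-2c_2$, $b_3=-6c_3$ and $b_4=-12c_4-c_2^2$. The $P_k$ are the free Appell polynomials [Ans04]. Each $P_k$ is monic of degree $k$ and has mean zero under $\mu$. Finally, let
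$$
S_{kl}=\sum_{i=1}^NP_k(J)_{ii}\,P_l(J)_{ii},
\qquad
\xi_p=-\frac{p\sqrt N}{2}\sum_{\substack{k+l=p\\k,l\ge1}}\big(S_{kl}-\mathbb ES_{kl}\big).
$$

**Theorem 1.** *For every $D$, every $p\ge1$ and every $q\ge2$,*
$$
\left\|\mathcal C_p-c_p(\mu)-\frac{b_p(\mu)}N-\frac{\xi_p}{N^{3/2}}\right\|_q\le\frac{K_q\,p^KL^p}{N^2},
\qquad
|b_p(\mu)|+\|\xi_p\|_q\le K_q\,p^KL^p .
$$

In Model S we have $c_p(\mu)\to c_p(\rho)$, so the leading term recovers Theorem 1 of [MFC+19] conditionally on $D$. It does so unconditionally if the moments of $\|D\|$ stay bounded.

**Remark (long cycles).** For the model of [PP95], half of the eigenvalues equal $L/2$ and half equal $-L/2$. Then $|c_p|\asymp p^{-3/2}L^p$ for even $p$. Theorem 1 thus gives $\mathcal C_p/c_p\to1$ in every $L^q$ for even lengths up to a fixed positive power of $N$.

### 2.2 Gaussian fluctuations

**Theorem 2.** *In Model S, the variables*
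$$
\zeta_p^{(N)}=N^{3/2}\Big(\mathcal C_p-c_p(\mu)-\frac{b_p(\mu)}N\Big),\qquad p\ge2,
$$
*converge jointly in law to a centered Gaussian family $(\zeta_p)$ with*
$$
\sum_{p,p'\ge2}\operatorname{Cov}(\zeta_p,\zeta_{p'})\,\frac{z^pz'^{\,p'}}{pp'}
=2\left(\frac{H_\rho(z,z')}{1-H_\rho(z,z')}\right)^2. \tag{1}
$$
*If $\rho$ has infinite support, every finite subfamily is nondegenerate. Moreover, $\sum_p\beta^p\zeta^{(N)}_p/(2p)$ converges in law to $\sum_p\beta^p\zeta_p/(2p)$, locally uniformly in the complex disc $|\beta|L_\rho<1$. These statements also hold conditionally on $D$, almost surely.*

For instance, $\operatorname{Var}\zeta_2=8c_2(\rho)^2$. When $D$ is random, all the fluctuations of $\mathcal C_p$ at scale $1/N$ are those of the eigenvalue statistic $c_p(\mu)$.

### 2.3 Resummation with inhomogeneous variances

Write $\bar v=N^{-1}\sum_iv_i$.

**Theorem 3.** *For every $D$ and every $p\ge1$,*
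$$
\Big\|\sup_{v\in[0,1]^N}\big|\mathcal C_p(J;v)-c_p(\mu)\,\bar v^{\,p}\big|\Big\|_N\le\frac{Kp^KL^p}{\sqrt N}. \tag{2}
$$
*For each $r<1$ there is a constant $K(r)$ such that, with probability at least $1-e^{-N}$,*
$$
\sup_{v\in[0,1]^N}\ \sup_{\beta\in\mathbb C,\ |\beta|L\le r}\left|\sum_{p\ge1}\frac{\beta^p}{2p}\,\mathcal C_p(J;v)-\frac12\int_0^{\beta\bar v}\mathcal R_\mu(x)\,\mathrm dx\right|\le\frac{K(r)}{\sqrt N}. \tag{3}
$$
*In Model S, the same difference with $\mathcal R_\rho$ in place of $\mathcal R_\mu$ tends to zero almost surely, uniformly in $v$ and locally uniformly in $|\beta|L_\rho<1$.*

Uniformity in $v$ is what the Plefka expansion requires. For Ising spins, $v_i=1-m_i^2$ is in general neither constant nor independent of $J$.

**Remark (optimality).** The rate in (2) is attained for $p=1$ by $v_i=\mathbf 1\{J_{ii}>c_1\}$. The disc $|\beta|L_\rho<1$ is the largest that works for all spectra of a given width. Indeed, uniform convergence on a larger disc would extend $\mathcal R_\rho$ holomorphically to that disc. For the two-point spectrum above, its radius of convergence is exactly $1/L_\rho$.

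**Remark (scope).** For a particular spectrum the resummation may hold further. For the standard semicircle law our condition is $|\beta|<1/4$, whereas the high-temperature phase is $\beta<1$. Our results concern the series of cycles. They do not address the conjecture of [MFC+19] that this series gives the free entropy.

## 3 The diagrammatics of cycles of arbitrary length

The proofs are organized as follows.

- Sec. 3.1 writes self-avoiding sums as averages of resolvents, and Sec. 3.2 sets up concentration estimates.
- Sec. 3.3 identifies the fluctuating part of a cycle. The main observation is that a rotation in the plane $(i,j)$ changes only the contribution of the cycles through *both* $i$ and $j$.
- Sec. 3.4 computes the mean and completes the proof of Theorem 1.
- Secs. 3.5 and 3.6 prove Theorems 2 and 3.

The quantities bounded in Theorem 1 and in (2) are homogeneous of degree $p$ in $J$, and are unchanged when a multiple of $I$ is added to $J$. The case $L=0$ is trivial. We therefore assume $\|J\|\le1/2$ and prove these bounds with $1$ in place of $L$.

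For $|z|<1$ put
$$
\eta=1-|z|,\qquad \theta=z\frac{\mathrm d}{\mathrm dz},\qquad \ell=z\mathcal R_\mu(z),\qquad H=H_\mu(z,z)=\theta\ell-\ell,
$$
$$
Q=(1+\ell-zJ)^{-1},\qquad B=Q-I=\sum_{k\ge1}z^kP_k(J).
$$
By Appendix A, $\ell$ and $Q$ are holomorphic in the unit disc, and
$$
\|Q\|\le\eta^{-1},\qquad |1+\ell|\le\eta^{-1},\qquad \operatorname{tr}Q=1,\qquad \operatorname{tr}Q(z)Q(z')=\frac1{1-H_\mu(z,z')}. \tag{4}
$$

### 3.1 Random weights that enforce self-avoidance

Simple cycles can be counted with commuting variables of square zero, see for instance [SS11]. We realize this device with bounded random variables.

Let $w_k=2e^{\mathrm i\varphi_k}$, where $\varphi_1,\dots,\varphi_N$ are independent with density $(1+\cos\varphi)/(2\pi)$ on $(-\pi,\pi)$. Denote their average by $\langle\cdot\rangle$. Then
$$
\langle w_k\rangle=1,\qquad \langle w_k^m\rangle=0\quad(m\ge2).
$$
Hence, if $f$ is holomorphic near the polydisc $\{\max_k|w_k|\le2\}$, then $\langle f\rangle$ is the sum of the coefficients of its square-free monomials. With $W=\operatorname{Diag}(w)$ and $V=\operatorname{Diag}(v)$,
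$$
\mathcal C_p(J;v)=\langle\operatorname{tr}(VWJ)^p\rangle,\qquad\text{so that}\qquad|\mathcal C_p(J;v)|\le1. \tag{5}
$$

The function $-\log(1+\cos\varphi)$ has second derivative at least $1/2$. By Caffarelli's contraction theorem [Caf00], the increasing map sending a standard Gaussian variable to $\varphi_k$ is therefore $\sqrt2$-Lipschitz. So we may write $w_k=\omega(g_k)$, where $g$ is a standard Gaussian vector and $\omega$ is smooth with $|\omega'|\le K$.

Define
$$
X=(I-zWJ)^{-1},\qquad Y=zJX,\qquad \Gamma=\langle XW\rangle,\qquad \Lambda_i=\langle X_{ii}\rangle-1,\qquad F=N\sum_{p\ge1}\frac{z^p}p\,\mathcal C_p .
$$
We have $\|X\|\le\eta^{-1}$, and $Y$ and $\Gamma$ are symmetric. Also
$$
\partial_{w_k}X=Xe_ke_k^\intercal Y,\qquad \partial_{w_k}Y=Ye_ke_k^\intercal Y,\qquad \partial_{w_k}(XW)=Xe_ke_k^\intercal X^\intercal. \tag{6}
$$

Give each step $a\to b$ the weight $zJ_{ab}$. Then:

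- $\Gamma_{ij}$ sums the self-avoiding paths from $i$ to $j$, and $\Gamma_{ii}=1$;
- $\Lambda_i$ sums the oriented simple cycles through $i$;
- $F$ sums all oriented simple cycles, including those of lengths $1$ and $2$.

We write $\Lambda=\operatorname{Diag}(\Lambda_i)$.

### 3.2 Concentration on the orthogonal group

For real antisymmetric $\Omega$, let $\partial_\Omega f$ be the derivative of $f(e^{t\Omega}Je^{-t\Omega})$ at $t=0$. Write $\partial_{ij}$ when $\Omega=e_ie_j^\intercal-e_je_i^\intercal$, and $|\nabla f|^2=\sum_{i<j}|\partial_{ij}f|^2$. If a symmetric matrix $M$ transforms by conjugation under this rotation, then
$$
\partial_{ij}M_{ii}=2M_{ij}=-\partial_{ij}M_{jj},\qquad \partial_{ij}M_{ij}=M_{jj}-M_{ii}. \tag{7}
$$

The law of $J$ is unchanged if $O$ is drawn from $\mathcal{SO}(N)$. This group satisfies a logarithmic Sobolev inequality with constant $K/N$ [AGZ10, Sec. 4.4]. By [AS94], for smooth $f$ and $q\ge2$,
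$$
\|f-\mathbb Ef\|_q\le K\sqrt{q/N}\;\big\||\nabla f|\big\|_q. \tag{8}
$$

We write $f\prec x_N$, or $f=O_\prec(x_N)$, if $\|f\|_q\le K_q\eta^{-K}x_N$ for all $q\ge2$. The bound must be uniform in $N$, $D$, $z$, all indices, and all fixed weights in the polydisc. Such bounds can be added, multiplied and averaged over the weights.

If $f\prec x_N$ is holomorphic in $z$, Cauchy's formula gives
$$
\theta f\prec x_N,\qquad \big\|[z^p]f\big\|_q\le K_q\,p^Kx_N. \tag{9}
$$
For the second bound, integrate over $|z|=p/(p+1)$. In particular, (4) gives $1/\operatorname{tr}Q^2=1-H\prec1$.

Call a smooth matrix function $M(J)$ *regular* if
$$
\|M\|\le K\eta^{-K},\qquad \|\partial_\Omega M\|_{\mathrm F}\le K\eta^{-K}\|\Omega\|_{\mathrm F},\qquad M(\sigma J\sigma)=\sigma M(J)\sigma
$$
for every diagonal sign matrix $\sigma$. Here $\|\cdot\|_{\mathrm F}$ is the Frobenius norm. The matrices $J$, $Q$, $W$ and $X$ are regular. Regularity is preserved by sums, products, transposition, averaging over $w$ and taking the diagonal part. So $Y$, $\Gamma$ and $\Lambda$ are regular too.

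For regular $M$ and any array $(\alpha_{ab})$, the Cauchy–Schwarz inequality gives the pointwise bound
$$
\Big|\sum_{a,b}\alpha_{ab}\nabla M_{ab}\Big|\le K\eta^{-K}\Big(\sum_{a,b}|\alpha_{ab}|^2\Big)^{1/2}. \tag{10}
$$
Sign symmetry gives $\mathbb EM_{ab}=0$ for $a\ne b$. Hence (8) yields
$$
M_{ab}\prec N^{-1/2}\quad(a\ne b),\qquad M_{aa}-\mathbb EM_{aa}\prec N^{-1/2},\qquad \operatorname{tr}M-\mathbb E\operatorname{tr}M\prec N^{-1}. \tag{11}
$$

The next lemma plays the role that fluctuation averaging plays in local laws [EKY13].

**Lemma 1.** *Let $m\in\{2,3,4\}$ and $Z=\sum_k\alpha_k\,x_{1,k}\cdots x_{m,k}$, with at most $N$ terms and deterministic $|\alpha_k|\le K$. Suppose that $x_{s,k}\prec N^{-1/2}$. Suppose also that, for each $s$, the $x_{s,k}$ are entries in distinct positions of one regular matrix. Then $Z-\mathbb EZ\prec N^{-(m-1)/2}$.*

*Proof.* By the product rule, $\nabla Z$ is a sum of $m$ expressions of the form (10). Each has at most $N$ coefficients, all $O_\prec(N^{-(m-1)/2})$. So $|\nabla Z|\prec N^{1-m/2}$, and (8) concludes. ∎

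### 3.3 Concentration of the cycles

For $i\ne j$, let $y$ denote the matrix $Y$ evaluated at $w_i=w_j=0$. Its entries sum the walks of positive length whose interior vertices avoid $i$ and $j$. Each visit to an interior vertex $k$ carries a factor $w_k$.

**Lemma 2.** *We have $(zJ\Gamma)_{ii}=\Lambda_i$. For $i\ne j$,*
$$
\Gamma_{ij}=\langle y_{ij}\rangle,\qquad \Lambda_i=\langle y_{ii}+y_{ij}^2\rangle,\qquad (zJ\Gamma)_{ij}=\Gamma_{ij}+\langle y_{ii}y_{ij}\rangle, \tag{12}
$$
$$
\partial_{ij}F=-2\,\langle y_{ij}(y_{ii}-y_{jj})\rangle. \tag{13}
$$

*Proof.* Averaging a product of entries of $y$ keeps exactly the families of walks in which no interior vertex is used twice. This gives the formula for $\Gamma_{ij}$. A cycle through $i$ either avoids $j$ or consists of two paths between $i$ and $j$ with disjoint interiors. This gives the formula for $\Lambda_i$.

The entry $(zJ\Gamma)_{ij}$ sums one step from $i$ followed by a self-avoiding path to $j$. If $j=i$, the result is a simple cycle through $i$. If $j\neq i$, the path visits $i$ at most once. When it does not visit $i$, we obtain a self-avoiding path from $i$ to $j$. When it does, we obtain a cycle at $i$ avoiding $j$, followed by a path from $i$ to $j$ that meets the cycle only at $i$. These two cases contribute $\Gamma_{ij}$ and $\langle y_{ii}y_{ij}\rangle$.

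Finally, sorting the cycles by their intersection with $\{i,j\}$ gives
$$
F=F_0+\langle y_{ii}+y_{jj}\rangle+\langle y_{ij}^2\rangle,
$$
where $F_0$ involves no entry of the rows $i$ and $j$. A rotation in the plane $(i,j)$ fixes $F_0$. It commutes with $W$ when $w_i=w_j=0$, so it conjugates $y$. Now (7) gives (13). ∎

Set $\Xi_{ij}=\langle y_{ii}y_{ij}\rangle-\Lambda_i\Gamma_{ij}$ for $i\ne j$, and $\Xi_{ii}=0$.

**Lemma 3.** *We have $\Xi_{ij}\prec N^{-3/2}$.*

*Proof.* By (12),
$$
\Xi_{ij}=\big(\langle y_{ii}y_{ij}\rangle-\langle y_{ii}\rangle\langle y_{ij}\rangle\big)-\langle y_{ij}^2\rangle\,\Gamma_{ij}.
$$
The last term is $O_\prec(N^{-3/2})$ by (11).

Let $g^t=tg+\sqrt{1-t^2}\,g'$, where $g'$ is an independent copy of $g$. Let $\tilde y$ be $y$ evaluated at $g^t$. The Gaussian covariance formula and (6) express the bracket as
$$
\int_0^1\Big\langle\sum_{k\ne i,j}\omega'(g_k)\,\omega'(g^t_k)\;y_{ik}^2\,\tilde y_{ik}\,\tilde y_{kj}\Big\rangle\,\mathrm dt .
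$$
Fix $g$, $g'$ and $t$. The inner sum is odd under the sign change of coordinate $j$, so its expectation over $O$ vanishes. By Lemma 1 with $m=4$, it is $O_\prec(N^{-3/2})$. ∎

Lemma 2 now reads $(I+\Lambda-zJ)\Gamma=I-\Xi$. Up to the error $\Xi$, and together with $\Gamma_{ii}=1$, this has the form of the adaptive TAP equation of [OW01]. With $\delta=\Lambda-\ell I$ it becomes
$$
Q-\Gamma=Q\,\delta\,\Gamma+Q\,\Xi. \tag{14}
$$
By permutation symmetry, $\lambda=\mathbb E\Lambda_i$ does not depend on $i$. Put
$$
\varepsilon=\lambda-\ell=\sum_{p\ge1}z^p\,(\mathbb E\mathcal C_p-c_p).
$$

**Lemma 4.** *We have $\varepsilon\prec N^{-1}$. For every regular $M$, we have $\mathbb E\operatorname{tr}M(Q-\Gamma)\prec N^{-1}$.*

*Proof.* By (11) and Lemma 3,
$$
\operatorname{tr}(MQ\Xi)\prec N^{-1},\qquad \mathbb E\big[(\Lambda_i-\lambda)(\Gamma MQ)_{ii}\big]\prec N^{-1}.
$$
So (14) gives
$$
\mathbb E\operatorname{tr}M(Q-\Gamma)=\varepsilon\,\mathbb E\operatorname{tr}(MQ\Gamma)+O_\prec(N^{-1}). \tag{15}
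$$
It remains to bound $\varepsilon$, for which we already know $\varepsilon\prec1$.

Since $\operatorname{tr}Q=\operatorname{tr}\Gamma=1$, the choice $M=I$ gives $\varepsilon\,\mathbb E\operatorname{tr}Q\Gamma\prec N^{-1}$. Taking $M=Q$ and multiplying by $\varepsilon$ then gives
$$
\varepsilon\operatorname{tr}Q^2=\varepsilon^2\,\mathbb E\operatorname{tr}Q^2\Gamma+O_\prec(N^{-1}).
$$
Recall that $1/\operatorname{tr}Q^2\prec1$. Thus $|\varepsilon|\le T(|\varepsilon|^2+1/N)$ on the whole segment $[0,z]$, with a single constant $T=K\eta^{-K}$.

Suppose $N>4T^2$. Then this inequality excludes the value $|\varepsilon|=1/(2T)$. As $\varepsilon(0)=0$, continuity gives $|\varepsilon|<1/(2T)$, and hence $|\varepsilon|\le2T/N$. If instead $N\le4T^2$, the bound $\varepsilon\prec1$ suffices, because $1\le4T^2/N$. ∎

In particular, the diagonal entries of $\delta$ satisfy $\delta_i\prec N^{-1/2}$. Also $B_{ii}\prec N^{-1/2}$, since $\mathbb EB_{ii}=\operatorname{tr}B=0$.

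**Lemma 5.** *For $i\ne j$,*
$$
\Gamma_{ij}=B_{ij}+O_\prec(N^{-1}),\qquad \Lambda_i-\Lambda_j=B_{ii}-B_{jj}+O_\prec(N^{-1}).
$$

*Proof.* For all $i,j$, possibly equal, (11) and Lemma 3 give $(Q\Xi)_{ij}\prec N^{-1}$. Let
$$
Z_{ij}=\sum_{k\notin\{i,j\}}Q_{ik}\,\delta_k\,\Gamma_{kj}.
$$
Lemma 1 with $m=3$ gives $Z_{ij}-\mathbb EZ_{ij}\prec N^{-1}$.

If $i\ne j$, then $\mathbb EZ_{ij}=0$ by sign symmetry. So (14) gives
$$
B_{ij}-\Gamma_{ij}=Q_{ii}\delta_i\Gamma_{ij}+Q_{ij}\delta_j+Z_{ij}+O_\prec(N^{-1})\prec N^{-1}.
$$
On the diagonal, (14) gives
$$
B_{ii}=(1+B_{ii})\,\delta_i+Z_{ii}+O_\prec(N^{-1})=\delta_i+\mathbb EZ_{ii}+O_\prec(N^{-1}).
$$
By permutation symmetry $\mathbb EZ_{ii}$ does not depend on $i$. Subtracting the equations for $i$ and $j$ proves the second claim. ∎

**Proposition 1.** *For all $p\ge1$, we have $\|\xi_p\|_q\le K_qp^K$ and*
$$
\|\mathcal C_p-\mathbb E\mathcal C_p-N^{-3/2}\xi_p\|_q\le K_q\,p^KN^{-2}.
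$$

*Proof.* Let $S=\sum_iB_{ii}^2=\sum_{k,l\ge1}z^{k+l}S_{kl}$. By (13) and Lemmas 3 and 5,
$$
\partial_{ij}F=-2(\Lambda_i-\Lambda_j)\Gamma_{ij}-2\Xi_{ij}+2\Xi_{ji}=-2B_{ij}(B_{ii}-B_{jj})+O_\prec(N^{-3/2}).
$$
By (7), $\partial_{ij}S=4B_{ij}(B_{ii}-B_{jj})$. Therefore $|\nabla(F+S/2)|\prec N^{-1/2}$, and (8) gives
$$
F-\mathbb EF+\tfrac12(S-\mathbb ES)\prec N^{-1}.
$$
Lemma 1 with $m=2$ gives $S-\mathbb ES\prec N^{-1/2}$. Both claims follow on extracting the coefficient of $z^p$ by (9). ∎

### 3.4 The expectation of the cycles

**Proposition 2.** *For all $p\ge1$, we have $|b_p|\le Kp^K$ and $|\mathbb E\mathcal C_p-c_p-b_p/N|\le Kp^KN^{-2}$.*

*Proof.* Let $G=\gamma(J)$, where $\gamma$ is any complex function on the spectrum with $|\gamma|\le1$, not depending on $z$. Then $G$ is symmetric and regular. All the estimates below are uniform in $\gamma$.

**Step 1: an exact recursion.** Call a cycle *marked* if one of its edges carries $G$ instead of $J$. Let
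$$
a_p(G)=\mathbb E[G_{12}J_{23}\cdots J_{p1}],\qquad a_1(G)=\mathbb EG_{11}.
$$
Let $a_{m,n}(G)$ be the expected product of the entries along two fixed vertex-disjoint simple cycles, one unmarked of length $m$ and one marked of length $n$. We claim that, for $1\le p<N$,
$$
a_p(JG)=(N+p)\,a_{p+1}(G)+\sum_{\substack{m+n=p+1\\m,n\ge1}}a_{m,n}(G). \tag{16}
$$

Expand the entry of $JG$ as a sum over an intermediate vertex $k$. Each of the $N-p$ values $k>p$ contributes $a_{p+1}(G)$. For $k\le p$, the closed walk splits into an unmarked and a marked simple cycle, which share only the vertex $k$. As $k$ runs from $1$ to $p$, each pair of lengths $(m,n)$ in (16) occurs once.

Fix such a $k$ and put $k'=p+1$. Open both cycles at $k$. For $s,t\in\{k,k'\}$, let $U_{st}$ and $U'_{st}$ be the products along the two resulting paths, with their endpoints replaced by $s$ and $t$. The tensor $\mathbb E[U_{st}U'_{s't'}]$ is invariant under $\mathcal O(2)$ acting in the plane $(k,k')$. It is therefore a linear combination of the three pairings of its indices, and so
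$$
\mathbb E[U_{kk}U'_{kk}]=\mathbb E\big[U_{kk}U'_{k'k'}+U_{kk'}U'_{kk'}+U_{kk'}U'_{k'k}\big]=a_{m,n}(G)+2a_{p+1}(G).
$$
Summing over $k$ proves (16).

Write $(N)_p=N(N-1)\cdots(N-p+1)$, and set
$$
A(G)=\mathbb E\operatorname{tr}G\Gamma=\sum_{p=1}^Nz^{p-1}\frac{(N)_p}{N}\,a_p(G),\qquad f=\operatorname{tr}X-1,\qquad f_G=\operatorname{tr}(GXW).
$$
The average $\langle ff_G\rangle$ keeps exactly the vertex-disjoint pairs of an unmarked and a marked simple cycle. Multiplying (16) by $z^p(N)_{p+1}/N^2$ and summing over $p$, we obtain
$$
\Big(1-\frac\theta N\Big)\big(zA(JG)\big)=\Big(1+\frac\theta N\Big)A(G)-\operatorname{tr}G+\mathbb E\langle ff_G\rangle. \tag{17}
$$

**Step 2: the pair of cycles.** We show that
$$
\mathbb E\langle ff_G\rangle=\lambda A(G)-\frac1N(\theta\lambda)\,(1+\theta)A(G)+O_\prec(N^{-2}). \tag{18}
$$
Let $\phi=\mathbb Ef$ and $\psi=\mathbb Ef_G$. These are symmetric holomorphic functions of $w$, with $\langle\phi\rangle=\lambda$ and $\langle\psi\rangle=A(G)$. By (11),
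$$
\mathbb E\langle ff_G\rangle=\langle\phi\psi\rangle+O_\prec(N^{-2}).
$$
We use the Hoeffding decompositions $\phi=\sum_E\phi_E$ and $\psi=\sum_E\psi_E$ in the independent variables $w_k$. Here $E$ runs over the subsets of $\{1,\dots,N\}$, and $\langle\phi\psi\rangle=\sum_E\langle\phi_E\psi_E\rangle$. The empty set contributes $\lambda A(G)$.

For $i\ne j$, (6) gives
$$
\partial_{w_i}\partial_{w_j}f=\frac2N\,Y_{ij}(YX)_{ij},\qquad \partial_{w_i}\partial_{w_j}f_G=\frac2N\,Y_{ij}(X^\intercal GX)_{ij}.
$$
By (11), these mixed derivatives of $\phi$ and $\psi$ are $O_\prec(N^{-2})$ throughout the polydisc. The function $\sum_{E\ni i,j}\phi_E$ is an average of double differences of $\phi$ in $w_i$ and $w_j$, so it is also $O_\prec(N^{-2})$. By orthogonality,
$$
\sum_{|E|\ge2}\langle|\phi_E|^2\rangle\le\sum_{i<j}\Big\langle\Big|\sum_{E\ni i,j}\phi_E\Big|^2\Big\rangle\prec N^{-2}.
$$
The same holds for $\psi$. The sets with $|E|\ge2$ therefore contribute $O_\prec(N^{-2})$.

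For holomorphic functions $u_1,u_2$ of a single weight, the identity $\langle u\rangle=u(0)+u'(0)$ gives
$$
\langle u_1u_2\rangle-\langle u_1\rangle\langle u_2\rangle=-u_1'(0)\,u_2'(0).
$$
So the set $\{i\}$ contributes $-\phi_{\{i\}}'(0)\,\psi_{\{i\}}'(0)$. The number $\phi_{\{i\}}'(0)$ is the sum of the coefficients of the square-free monomials of $\phi$ that contain $w_i$, and likewise for $\psi$. A monomial of degree $n$ in $w$ carries $z^n$ in $\phi$ and $z^{n-1}$ in $\psi$. By symmetry,
$$
\phi_{\{i\}}'(0)=\frac{\theta\lambda}N,\qquad \psi_{\{i\}}'(0)=\frac{(1+\theta)A(G)}N .
$$
Summing over $i$ proves (18).

**Step 3: solving the equation.** Equations (17) and (18) give
$$
zA(JG)-(1+\lambda)A(G)+\operatorname{tr}G=\frac1N\Big[\theta\big(zA(JG)\big)+\theta A(G)-(\theta\lambda)(1+\theta)A(G)\Big]+O_\prec(N^{-2}). \tag{19}
$$
By Lemma 4 and (9), we may replace $\Gamma$ by $Q$ and $\lambda$ by $\ell$ in the bracket, which changes it by $O_\prec(N^{-1})$. Since $zJQ=(1+\ell)Q-I$, the bracket becomes
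$$
(2+\ell-\theta\ell)\operatorname{tr}(G\,\theta Q)=(2-H)\operatorname{tr}(G\,\theta Q).
$$

The resulting estimate is linear in $G$ and uniform in $\gamma$. At each point $z$ we may therefore take $G=Q(z)$, at the cost of a factor $\eta^{-1}$. Since $A(I)=\operatorname{tr}Q=1$, the left side of (19) is then
$$
-\varepsilon A(Q)=-\varepsilon\operatorname{tr}Q^2+O_\prec(N^{-2}).
$$
By (4), $\operatorname{tr}Q^2=(1-H)^{-1}$, and hence $\operatorname{tr}(Q\,\theta Q)=\frac12(1-H)^{-2}\,\theta H$. We conclude that
$$
N\varepsilon=-\frac{(2-H)\,\theta H}{2(1-H)}+O_\prec(N^{-1}).
$$
The main term equals $\frac12\theta\big(\log(1-H)-H\big)=\sum_pb_pz^p$, and it is $O_\prec(1)$ by (4) and (9). Extracting coefficients by (9) finishes the proof. ∎

Propositions 1 and 2 together prove Theorem 1.

### 3.5 The Gaussian limit

*Proof of Theorem 2.* We condition on $D$, and rescale by a constant so that $\|J\|\le1/2$ for all $N$. In this proof the degrees are fixed, and constants may depend on them. By Theorem 1, it suffices to find the joint limit of the $\xi_p$. They turn out to be eigenfunctions of the Laplacian $\Delta=\sum_{i<j}\partial_{ij}^2$, so we can follow the method of Meckes [Mec09].

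**An eigenfunction identity.** For a pair $i<j$, put
$$
s_k=\tfrac12\big(P_k(J)_{ii}-P_k(J)_{jj}\big),\qquad t_k=P_k(J)_{ij}.
$$
Both are $O(N^{-1/2})$ in every $L^q$, by (11). By (7), $\partial_{ij}s_k=2t_k$ and $\partial_{ij}t_k=-2s_k$. The only part of $S_{kl}$ that changes under the rotation is $2s_ks_l$. Thus
$$
\partial_{ij}S_{kl}=4(t_ks_l+s_kt_l),\qquad \partial_{ij}^2S_{kl}=16(t_kt_l-s_ks_l). \tag{20}
$$
Using $\operatorname{Tr}P_k(J)=0$, we have
$$
\sum_{i<j}s_ks_l=\frac N4S_{kl},\qquad \sum_{i<j}t_kt_l=\frac12\big(\operatorname{Tr}P_k(J)P_l(J)-S_{kl}\big).
$$
Hence $\Delta S_{kl}=8\operatorname{Tr}P_k(J)P_l(J)-4(N+2)S_{kl}$. The trace does not depend on $O$, and $\mathbb E\Delta S_{kl}=0$. It follows that every fixed real linear combination $\xi$ of the $\xi_p$ satisfies
$$
\Delta\xi=-4(N+2)\,\xi .
$$

**Normality.** Let $\mathcal V=|\nabla\xi|^2/(4(N+2))$. Integration by parts on the group gives
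$$
\mathbb E\mathcal V=\mathbb E\xi^2,\qquad \mathbb E[\xi e^{\mathrm i\tau\xi}]=\mathrm i\tau\,\mathbb E[\mathcal Ve^{\mathrm i\tau\xi}].
$$
By (20), $\mathcal V$ is a linear combination, with bounded coefficients, of sums $\sum_{i<j}s_ks_{k'}t_lt_{l'}$. Differentiate such a sum by the product rule. The gradient of each off-diagonal entry has a coefficient $O(N^{-3/2})$ in $L^q$. The gradient of each diagonal entry has a coefficient $O(N^{-1/2})$.

By (10), $\||\nabla\mathcal V|\|_2=O(1)$, so (8) gives $\|\mathcal V-\mathbb E\mathcal V\|_2=O(N^{-1/2})$. The characteristic function $\chi$ of $\xi$ therefore satisfies
$$
\chi'(\tau)=-\tau\,\mathbb E[\xi^2]\,\chi(\tau)+O(|\tau|N^{-1/2}).
$$
This proves joint convergence to a Gaussian family, provided that the covariances converge.

**The covariance.** Let $h_{kl}=\lim_N\operatorname{tr}P_k(J)P_l(J)$, and take $(i,j)=(1,2)$. Generate the first two rows of $O$ by the Gram–Schmidt procedure from independent standard Gaussian vectors $x$ and $x'$. If $d_m$ are the eigenvalues, then $\sum_mP_k(d_m)=0$. So, up to errors that vanish in probability,
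$$
\sqrt N\,s_k=\frac1{\sqrt N}\sum_mP_k(d_m)\,\frac{x_m^2-x_m'^{\,2}}2,\qquad \sqrt N\,t_k=\frac1{\sqrt N}\sum_mP_k(d_m)\,x_mx_m'.
$$
By Lyapunov's theorem, these converge to two independent centered Gaussian families, each with covariance $(h_{kl})$. Moments converge as well, by the $L^q$ bounds. Integration by parts and (20) now give
$$
N\operatorname{Cov}(S_{kl},S_{k'l'})=\frac{N}{4(N+2)}\binom N2\,\mathbb E\big[\partial_{12}S_{kl}\;\partial_{12}S_{k'l'}\big]\longrightarrow4\,(h_{kk'}h_{ll'}+h_{kl'}h_{lk'}).
$$
Consequently,
$$
\mathbb E[\xi_p\xi_{p'}]\longrightarrow2pp'\sum_{k+l=p}\ \sum_{k'+l'=p'}h_{kk'}h_{ll'}. \tag{21}
$$
By (4), $\sum_{k,l\ge1}h_{kl}z^kz'^{\,l}=H_\rho/(1-H_\rho)$. This proves (1).

The matrix (21) is twice the Gram matrix in $L^2(\rho\otimes\rho)$ of the polynomials $p\sum_{k+l=p}P_k\otimes P_l$, where the $P_k$ are now those of $\rho$. These polynomials have distinct total degrees $p$. If $\rho$ has infinite support, they are therefore linearly independent in that space.

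Finally, in the original scale, Theorem 1 gives $\|\zeta_p^{(N)}\|_2\le Kp^KL^p$, and $L\to L_\rho$. On compact subsets of $|\beta|L_\rho<1$, the tails of the series are thus small, uniformly for large $N$. This gives the functional convergence. The limit does not depend on $D$, so the unconditional statements follow by dominated convergence. ∎

### 3.6 Uniformity in the variances

*Proof of Theorem 3.* We have $\|VWJ\|\le1$ and $\|[\Omega,J]\|_{\mathrm F}\le\|\Omega\|_{\mathrm F}$. So (5) gives
$$
|\partial_\Omega\mathcal C_p(J;v)|=p\,\Big|\big\langle\operatorname{tr}\big((VWJ)^{p-1}VW[\Omega,J]\big)\big\rangle\Big|\le\frac{2p}{\sqrt N}\|\Omega\|_{\mathrm F}.
$$
By (8) with $q=N$, for each fixed $v$,
$$
\|\mathcal C_p(J;v)-\mathbb E\mathcal C_p(J;v)\|_N\le KpN^{-1/2}.
$$
This centered variable is affine in each $v_i$, so its modulus is maximal at one of the $2^N$ vertices of the cube. The $L^N$ norm of a maximum of $2^N$ variables is at most twice the largest of their norms. Hence the same bound holds for the supremum over $v$.

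For $p\le N$, permutation invariance shows that $\mathbb E\mathcal C_p(J;v)$ equals $\mathbb E\mathcal C_p$ times the average of $v_{i_1}\cdots v_{i_p}$ over distinct indices. This average differs from $\bar v^{\,p}$ by at most the probability that $p$ independent uniform indices are not distinct, which is at most $p^2/N$. For $p>N$, both $\mathcal C_p(J;v)$ and $\mathcal C_p$ vanish. In both cases, (5) and Proposition 2 give
$$
|\mathbb E\mathcal C_p(J;v)-c_p\bar v^{\,p}|\le\frac{p^2}N+|\mathbb E\mathcal C_p-c_p|\le\frac{Kp^K}N.
$$
This proves (2).

Multiply (2) by $(r/L)^p/(2p)$ and sum over $p$. The left side of (3) then has $L^N$ norm at most $KN^{-1/2}\sum_pp^Kr^p$. By Markov's inequality, it exceeds $e$ times this bound with probability at most $e^{-N}$. This proves (3).

In Model S, $c_p(\mu)\to c_p(\rho)$ and $L\to L_\rho$ almost surely. By (4) and (9), $|c_p(\mu)|\le Kp^KL^p$ for $p\ge2$. So $\mathcal R_\mu\to\mathcal R_\rho$ locally uniformly in $|z|L_\rho<1$. The Borel–Cantelli lemma gives the last claim. ∎

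## Appendix A: The $\mathcal R$-transform in the unit disc

We prove (4) for $\|J\|\le1/2$. The use of Rouché's theorem is as in [FMWW26, Proposition A.1].

For $|u|<2$, let $\Psi(u)=u\operatorname{tr}(I-uJ)^{-1}$. For $|x|\le1/2$ we have $\operatorname{Re}\,(1-ux)^{-1}\ge(1+|u|/2)^{-1}$. So the only zero of $\Psi$ is a simple zero at $0$, and
$$
|\Psi(u)|\ge\frac{|u|}{1+|u|/2}.
$$
The right side tends to $1$ as $|u|\to2$. By Rouché's theorem, each $z$ in the unit disc has exactly one preimage $u(z)$, counted with multiplicity. This preimage is holomorphic in $z$, and the same inequality gives $|u|\le2|z|/(2-|z|)$.

Near $z=0$, the definition of the $\mathcal R$-transform reads $1/u=1/z+\mathcal R_\mu(z)$. This formula extends $\mathcal R_\mu$ to the unit disc, and gives
$$
1+\ell=\frac zu=\operatorname{tr}(I-uJ)^{-1},\qquad Q=\frac uz\,(I-uJ)^{-1}.
$$
Since $\|(I-uJ)^{-1}\|\le(2-|z|)/(2\eta)$, the first three claims of (4) follow.

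For the last claim, observe that
$$
\frac{Q(z)^{-1}}z-\frac{Q(z')^{-1}}{z'}=\Big(\frac1z-\frac1{z'}\Big)\big(1-H_\mu(z,z')\big)\,I.
$$
Multiply by $Q(z)Q(z')$ and take the normalized trace. For distinct nonzero $z$ and $z'$, this gives $(1-H_\mu(z,z'))\operatorname{tr}Q(z)Q(z')=1$. The remaining cases follow by continuity.
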